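# The Price of Diluted Bandit Feedback in Multiclass Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Under diluted bandit feedback, a learner names $m$ of $k$ labels and is told only whether the true label is among them. We determine the worst-case factor by which this feedback raises the optimal mistake bound of a full information learner that also predicts $m$ labels. Let $2\le m\le k/2$. If the predicted set is the one that receives the feedback, the factor is $\Theta(k\log k)$ for every $m$. If the learner may query one set and predict another, as in the mistake bound of Batra and Manwani, the factor is $\tilde\Theta(k/m+m)$. Without randomization it is $\binom km$, up to a factor $O(\log k)$, in both models. For linear classifiers and the average hinge loss, we give upper and lower bounds whose additive terms match up to $O(\log k)$.

## 1 Introduction

An online multiclass learner with full information sees the correct label after each prediction. With bandit feedback [Kakade et al., 2008], it sees only whether it was right. The worst-case ratio between the two optimal mistake bounds is called the price of bandit feedback. With $k$ labels, this price is $\Theta(k\log k)$ for deterministic learners [Auer and Long, 1999; Daniely and Helbertal, 2013; Long, 2020; Geneson, 2021] and $\Theta(k)$ for randomized learners [Filmus et al., 2024].

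Batra and Manwani [2021] introduce diluted bandit feedback, in which the single bit concerns a set of $m$ labels. They turn a full information subset predictor, MC-SLP, into a diluted feedback algorithm, MC-DBF, and report $O(T^{1-1/(m+2)})$ mistakes in $T$ rounds. They give no lower bound. Moran et al. [2023] characterize the optimal mistake bound of subset prediction with full information. Erez and Koren [2025] study the stronger feedback that identifies the correct labels inside the set. Hutton et al. [2026] study subset queries in the PAC model with single-label predictions. General combinatorial bandit methods [Cesa-Bianchi and Lugosi, 2012] handle one-bit feedback, but their regret bounds grow with $T$. To our knowledge, the price was not known for any $2\le m\le k/2$.

We ask how much any conversion from full information to diluted feedback must lose. The question has two versions. An advertiser learns only about the advertisements it displays, so its query is *tied* to its prediction. A doctor can test for one group of diseases while treating another, so her query is *free*. The mistake bound of MC-DBF is of the second kind, because it scores the greedy set while the feedback concerns a sampled set.

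Our contributions are as follows.

- With tied queries, the price is $\Theta(k\log k)$ for every $2\le m\le k/2$. It jumps by a factor $\log k$ between $m=1$ and $m=2$ and then stays flat.
- With free queries, the price lies between $\Omega(k/m+m\log(k/m))$ and $O((k/m+m)\log k)$. Up to the logarithm, it falls until $m\approx\sqrt k$ and rises afterwards.
- For deterministic learners, the price lies between $\Omega(\binom km\log(k/m))$ and $O(\binom km\log k)$. Randomization can therefore save a factor exponential in $m$. For $m=1$ it saves at most $O(k\log k)$ [Filmus et al., 2024].
- Against a linear comparator of complexity $D\ge\max\{m,8\}$ and cumulative average hinge loss $R_T$, the best mistake bound of the form $16R_T+(\text{additive term})$ has additive term $\tilde\Theta(D(k/m+m))$ with free queries and $\tilde\Theta(Dk)$ with tied queries.

The upper bounds come from a sampling rule under which the variance of the update is proportional to the learner's uncertainty about the true label. The randomized lower bounds come from *masking*. A tied learner cannot afford to omit a very frequent label, and once it includes that label, a positive answer tells it almost nothing.

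## 2 Problem Setting: The Price of Diluted Feedback

Throughout, $2\le m\le k/2$. Hidden constants are absolute, and $\tilde\Theta$ also hides a factor $\log k$. A sequence $(\mathbf x^1,y^1),\dots,(\mathbf x^T,y^T)$ with $y^t\in[k]$ is fixed in advance. In round $t$ the learner sees $\mathbf x^t$ and chooses two $m$-subsets of $[k]$, a prediction $\hat Y^t$ and a query $\tilde Y^t$. It then observes $\mathbb I\{y^t\in\tilde Y^t\}$. Its number of mistakes is
$$\hat M=\sum_{t=1}^T\mathbb I\{y^t\notin\hat Y^t\}.$$
We consider two models.

- **Free queries:** the two sets are unrelated.
- **Tied queries:** $\hat Y^t=\tilde Y^t$ in every round.

**Definition 1.** A *class* $\mathcal P$ is a set of finite example sequences that is closed under taking subsequences. Let $L(\mathcal P)$ be the optimal mistake bound on $\mathcal P$ of a deterministic full information learner that predicts $m$-sets. The *price* $\pi_{\rm free}$ is the infimum of all $\pi$ such that every class with finite $L(\mathcal P)$ has a free-query learner with $\mathbb E[\hat M]\le\pi L(\mathcal P)$ on all its sequences. We define $\pi_{\rm tied}$ likewise. A superscript "det" restricts attention to deterministic learners.

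The quantity $L(\mathcal P)$ is the $(m+1)$-ary Littlestone dimension of Moran et al. [2023].

In the *linear setting* of Batra and Manwani [2021], $\|\mathbf x^t\|\le1$ and the comparator $W^*\in\mathbb R^{k\times d}$ satisfies $2\|W^*\|_F^2\le D$. Write $\mathrm{top}_i(s)$ for the mean of the $i$ largest entries of $s$. The cumulative average hinge loss is
$$R_T=\sum_{t=1}^T\big[1-(W^*\mathbf x^t)_{y^t}+\mathrm{top}_m(W^*\mathbf x^t)\big]_+ .$$

## 3 Proposed Approach

Our algorithm is built on any deterministic full information learner $\mathcal A$ that predicts sets of size $\ell\le m$. We write $\mathcal A(h,\mathbf x)$ for its prediction at $\mathbf x$ after the labelled history $h$. All proofs are in the supplementary material.

### 3.1 The Full Information Learner

For a general class we take an optimal learner with $\ell=m$. In the linear setting we take the list Perceptron of Moran et al. [2023], which is MC-SLP with updates on mistakes only. It starts from $W=0$ and predicts the set $A$ of the $\ell$ highest-scoring labels. When $y\notin A$, it adds $(\mathbf e_y-\mathbf 1_A/\ell)\mathbf x^\top$ to $W$.

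**Lemma 2.** *In the linear setting, let $\ell=\min\{m,\lceil32D\rceil\}$. There is a set $I$ of at most $2R_T$ rounds such that the list Perceptron makes at most $16D$ mistakes on every subsequence that avoids $I$.*

### 3.2 MC-DLE: Multiclass Classification with Diluted Feedback and List Experts

The algorithm has two variants, with parameters
$$\text{tied: } g=k-m,\ \ \kappa=\frac{k\ell}{m};\qquad\qquad \text{free: } g=m,\ \ \kappa=\frac km+\ell .$$
We use the free variant only when $k\ge3m$. For smaller $k$, the tied variant has $\kappa<3\ell$ and serves in both models. Put $n=k-m$, $\eta=10^{-4}/\kappa$ and $\alpha=\eta/16$.

An *expert* is a labelled history $h$, and its advice in round $t$ is $\mathcal A(h,\mathbf x^t)$. Running copies of $\mathcal A$ on guessed labels is the method of Auer and Long [1999] and Long [2020]. The weights on the experts induce a distribution $w$ on $\ell$-sets $A$. Let $p_r=\mathbb P_{A\sim w}(r\in A)$.

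From $w$ we produce a prediction, a query, a *signal set* $G$, and a score $\phi(A)$ for each $\ell$-set. The signal set is the query or its complement, so the learner observes whether $y\in G$.

**Case 1: some $m$-set $C$ has $w(C)\ge1/2$.** Put $\hat Y=\tilde Y=C$, $G=[k]\setminus C$ and $\phi(A)=w(C)-\mathbb I\{A=C\}$.

**Case 2: there is no such set.** Let $B=\{r:1-p_r<1/(8\ell)\}$. Since $\sum_rp_r=\ell$, we have $|B|\le\ell$, and hence $\mathbb P_{A\sim w}(B\subseteq A)\ge7/8$.

1. Draw a set from $w$ conditioned on containing $B$, and pad it to an $m$-set $C$. Let $O=[k]\setminus C$.
2. Put each $r\in C\setminus B$ into a set $Z$ independently, with probability $a_r=(1-p_r)/2$.
3. Toss a fair coin. In the free variant, reset $Z=\emptyset$ on tails.
4. Draw a uniform subset $X\subseteq O$ of size $g-|Z|$, and put $G=Z\cup X$.
5. In the tied variant, put $\hat Y=\tilde Y=[k]\setminus G$. In the free variant, put $\hat Y=C$ and $\tilde Y=G$.

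Let $Z_r$ and $X_s$ be the membership indicators. For an $\ell$-set $A$, let $v_r=\mathbb I\{r\in A\}-p_r$ and $\bar v=\frac1g\sum_{r\notin B}v_r$. The score $\phi(A)$ is $2\phi_1$ on heads and $2\phi_2$ on tails, where
$$\phi_1=\bar v+\sum_{r\in C\setminus B}\Big(\frac{v_r}{a_r}-\bar v\Big)\frac{Z_r-a_r}{1-a_r},\qquad \phi_2=\beta\sum_{s\in O}v_s\Big(X_s-\frac{|X|}n\Big),$$
$$\beta=\frac{n(n-1)}{\mathbb E\big[\,|X|(n-|X|)\mid C,\text{tails}\big]} .$$
In both cases $\mathbb E_{A\sim w}\phi(A)=0$. The rule never explores against the nearly certain labels in $B$. This resembles the truncation used for small-loss bounds by Allen-Zhu et al. [2018].

> **Algorithm 1: MC-DLE**
>
> Give weight $1$ to the empty history. For $t=1,\dots,T$:
>
> 1. Receive $\mathbf x^t$ and generate $\hat Y^t,\tilde Y^t,G^t,\phi^t$ as above.
> 2. Predict $\hat Y^t$ and query $\tilde Y^t$. If $y^t\notin G^t$, go to the next round.
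> 3. Multiply the weight of each $h$ by $\exp(\eta\phi^t(\mathcal A(h,\mathbf x^t)))$, and normalize.
> 4. Each $h$ keeps a fraction $1-\alpha$ of its weight and passes a fraction $\alpha/k$ to $h\circ(\mathbf x^t,r)$ for every $r\in[k]$.

Define the uncertainty about a label $y$ as $\delta_y=w(C)\,\mathbb I\{y\notin C\}$ in Case 1 and $\delta_y=(1-p_y)\,\mathbb I\{y\notin B\}$ in Case 2. The next lemma shows that $\delta_y$ controls both the chance of a mistake and the gain of a correct expert.

**Lemma 3.** *For every label $y$, both $\mathbb P(y\notin\hat Y)$ and $\mathbb P(y\in G)$ are at most $2\delta_y$. If $\delta_y>0$, then $\mathbb P(y\in G)\ge\eta$, and every $\ell$-set $A$ satisfies*
$$\mathbb E\big[\mathbb I\{y\in G\}\phi(A)\big]\ge\delta_y-\mathbb I\{y\notin A\}.$$

## 4 Mistake Bound Analysis of MC-DLE

The main step is to show that normalization takes back at most half of this gain.

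**Lemma 4.** *For every label $y$,*
$$\mathbb E\Big[\mathbb I\{y\in G\}\ln\mathbb E_{A\sim w}e^{\eta\phi(A)}\Big]\le\frac{\eta\delta_y}2 .$$

**Theorem 5.** *Suppose that $\mathcal A$ makes at most $L$ mistakes on every subsequence that avoids a set $I$ of rounds. Then MC-DLE, which knows none of $L$, $I$ and $T$, satisfies*
$$\mathbb E[\hat M]\le8|I|+\frac{8L}\eta\ln\frac{16ek}\eta=8|I|+O(\kappa L\log k).$$

For the linear setting, define
$$\Gamma_{\rm free}=D\Big(\frac km+\min\{D,m\}\Big),\qquad \Gamma_{\rm tied}=\frac{Dk\min\{D,m\}}m ,$$
and let $\Gamma$ denote the one that belongs to the model in use. Substituting Lemma 2 into Theorem 5 gives the following.

**Corollary 6.** *In the linear setting with $D\ge1$, MC-DLE satisfies $\mathbb E[\hat M]\le16R_T+O(\Gamma\log k)$.*

## 5 Lower Bounds

### 5.1 Masked Labels

Choose integers $b,j\ge1$ and $q\ge2$ with
$$b+jq\le k,\qquad 1\le m-b\le\tfrac23jq.\tag{1}$$
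Reserve a *mask* of $b$ labels and $j$ groups of $q$ labels each. Write $(i,r)$ for label $r$ of group $i$. For a hidden vector $u\in[q]^j$, the *masked source* with rate $\rho$ and noise $\epsilon$ draws a label as follows.

- With probability $1-\rho$, the label is uniform on the mask.
- Otherwise a group $i$ is chosen uniformly. The label is $(i,u_i)$ with probability $1-\epsilon$, and uniform in group $i$ with probability $\epsilon$.

A frequent uninformative outcome is a classical device in PAC lower bounds [Ehrenfeucht et al., 1989]. Here it acts on the feedback rather than on the instances.

Let $f(Y,u)$ be the probability that the label lies in $Y$, and let $\bar f(Y)$ be its mean over uniform $u$. Let $s_i=s_i(Y)$ be the fraction of group $i$ that lies in $Y$. Then
$$f(Y,u)-\bar f(Y)=\frac{\rho(1-\epsilon)}j\sum_{i=1}^j\big(\mathbb I\{(i,u_i)\in Y\}-s_i\big).\tag{2}$$
With the convention $0/0=0$, put
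$$c(Y)=1-\bar f(Y),\qquad\chi_i(Y)=\frac{\rho^2s_i(1-s_i)}{j^2\bar f(Y)(1-\bar f(Y))},\qquad\chi(Y)=\sum_i\chi_i(Y).$$
Thus $c$ is the cost of an uninformed prediction, and $\chi$ measures the information in a query.

**Lemma 7.** *For all sufficiently small $\rho$, every legal move satisfies $c(\hat Y)\ge\rho/3$, $\chi(\tilde Y)\le2\rho$ and $\chi(\tilde Y)\le\iota\,c(\hat Y)$, where*
$$\iota=\frac6j\ \text{ for free queries},\qquad\iota=\frac{18(m-b)}{j^2q}\ \text{ for tied queries}.$$

We also need the cost of searching for a single label. The argument is standard for $m=1$ [Daniely and Helbertal, 2013].

**Lemma 8.** *Give $d$ distinct instances independent uniform labels, and present each instance $\lfloor k/(2m)\rfloor$ times in a row. In both models, every learner has $\mathbb E[\hat M]\ge dk/(8m)$.*

### 5.2 The Price for Randomized Learners

**Theorem 9.** *For all $2\le m\le k/2$, we have $\pi_{\rm tied}=\Theta(k\log k)$ and*
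$$\Omega\Big(\frac km+m\log\frac km\Big)\le\pi_{\rm free}\le O\Big(\Big(\frac km+m\Big)\log k\Big).$$

The bounds on $\pi_{\rm free}$ agree up to a constant when $\sqrt k\le m\le k^{0.99}$. The hard classes add a mask to the linear functions over a finite field that Long [2020] and Geneson [2021] use against deterministic learners. The mask makes them hard for randomized learners as well.

### 5.3 Linear Classifiers

**Theorem 10.** *Let $D\ge8$, $\lambda\ge1$ and $d\ge\lfloor D/8\rfloor$. For every learner, in either model, there are a sequence and a comparator in the linear setting such that*
$$\mathbb E[\hat M]\ge\lambda R_T+\Omega(\Gamma/\lambda).$$

With $\lambda=16$, this shows that the additive term of Corollary 6 is optimal up to $O(\log k)$. With $\lambda=1$, it limits every improvement of Theorem 6 of Batra and Manwani [2021]. When $D\ge m$, no algorithm can bring the excess over $R_T$ below order $D(k/m+m)$.

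### 5.4 The Price for Deterministic Learners

**Theorem 11.** *Let $Q=\binom km$. Then*
$$(Q-1)\ln\frac km\le\pi^{\rm det}_{\rm tied}\le Q\,\frac{\ln k+\ln\ln k}{1-1/\ln k},\qquad\frac{Q-1}8\ln\frac km\le\pi^{\rm det}_{\rm free}\le\pi^{\rm det}_{\rm tied}.$$
*In particular, $\pi^{\rm det}_{\rm tied}=(1+o(1))\binom km\ln k$ when $m=k^{o(1)}$.*

The last statement extends the $(1+o(1))k\ln k$ law of Long [2020] and Geneson [2021] from single labels to sets.

## 6 Conclusion

We determined the price of diluted feedback up to a constant for randomized learners with tied queries, and up to $O(\log k)$ in the other cases. Batra and Manwani observed in experiments that larger sets make learning harder. In the worst case, and under their mistake count, the price starts to grow near $m=\sqrt k$ and then grows about linearly. It grows exponentially only for deterministic learners.

Our upper bounds are information-theoretic, since MC-DLE may store exponentially many experts. We have not shown that the same additive terms are attainable in polynomial time, or with coefficient $1$ on $R_T$. The remaining logarithmic gaps and the range $m>k/2$ are also left open.

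# Supplementary Material

## A Proof of Lemma 2

Let $I$ be the set of rounds in which the hinge loss exceeds $1/2$, so $|I|\le2R_T$. Take $t\notin I$ and $s=W^*\mathbf x^t$. Then $s_{y^t}-\mathrm{top}_m(s)\ge1/2$.

By Cauchy–Schwarz, $|\mathrm{top}_i(s)|\le\sqrt{D/(2i)}$. If $\ell<m$, this is at most $1/8$ for both $i=\ell$ and $i=m$. So in all cases $s_{y^t}-\mathrm{top}_\ell(s)\ge1/4$.

Each update $U$ therefore has $\langle W^*,U\rangle\ge1/4$. It also has $\langle W,U\rangle\le0$ and $\|U\|_F^2\le2$. After $M$ mistakes we get $M/4\le\sqrt{D/2}\sqrt{2M}$, that is, $M\le16D$. ∎

## B Proof of Lemma 3

In Case 1, the events $y\in G$ and $y\notin\hat Y$ both mean $y\notin C$. In that event $\delta_y\ge1/2$ and $\mathbb I\{A=C\}\le\mathbb I\{y\notin A\}$, and all the claims follow. Now consider Case 2.

**Bounds on $\beta$.** Fix $C$. Put $\mu=\sum_{r\in C\setminus B}a_r\le m/2$ and $p(O)=\sum_{s\in O}p_s\le\ell$, and let
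$$J=\sum_{r\in C}(1-p_r)=m-\ell+p(O).$$
Because Case 1 fails, $J\ge\mathbb P_{A\sim w}(C\not\subseteq A)>1/2$. If $\ell<m$, then $\ell J\ge\ell(m-\ell)\ge m/2$. Consequently
$$J\ge\frac m{2\ell},\qquad p(O)\le\frac\ell mJ,\qquad\mu\ge\frac12\Big(J-\frac18\Big)\ge\frac38J>\frac16 .$$

Write $K=|Z|$. In the tied variant $|X|=n-K$. Since every $a_r\le1/2$, we have $\mathbb EK^2\le\mu(m+1)/2$, and so $\mathbb E[K(n-K)]\ge\mu(n-1)/2$. Hence
$$\beta\le2n/\mu,\qquad\beta\le11\kappa,\qquad\beta\,p(O)\le6\kappa\qquad\text{(tied)}.\tag{3}$$
In the free variant, $|X|=m\le n/2$ on tails, so
$$\beta\le2n/m\le2\kappa\qquad\text{(free)}.\tag{4}$$

**Probabilities.** A label in $B$ is always predicted and is never in $G$. Let $y\notin B$. Then $\mathbb P(y\in O)\le\frac87\delta_y$ and $\mathbb P(y\in Z)\le\delta_y/2$. Both $y\in G$ and $y\notin\hat Y$ imply $y\in O\cup Z$, which gives the two upper bounds.

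Given $C$, the probability that $y\in G$ is at least $a_y/2\ge1/(32\ell)$ if $y\in C$. It is at least $(g-\mu)/n\ge m/(2k)$ if $y\in O$. Both bounds exceed $\eta$.

**Unbiasedness.** Fix $C$ and $y\notin B$. Condition first on heads. By independence, for $y\in C\setminus B$,
$$\mathbb E[Z_y\phi_1]=a_y\bar v+\Big(\frac{v_y}{a_y}-\bar v\Big)a_y=v_y .$$
Also $\mathbb E\phi_1=\bar v$. So for $y\in O$,
$$\mathbb E[X_y\phi_1]=\frac{\mathbb E[(g-K)\phi_1]}n=\frac1n\Big(g\bar v-\sum_{r\in C\setminus B}v_r\Big)=\frac1n\sum_{s\in O}v_s .$$

Now condition on tails. Since $\mathbb E[\phi_2\mid Z]=0$, we have $\mathbb E[Z_y\phi_2]=0$ for $y\in C\setminus B$. For $y,s\in O$,
$$\mathrm{Cov}(X_y,X_s\mid Z)=\frac{|X|(n-|X|)}{n(n-1)}\Big(\mathbb I\{s=y\}-\frac1n\Big),$$
and therefore $\mathbb E[X_y\phi_2]=v_y-\frac1n\sum_{s\in O}v_s$.

Adding the two outcomes of the coin gives $\mathbb E[\mathbb I\{y\in G\}\phi(A)\mid C]=v_y=\delta_y-\mathbb I\{y\notin A\}$. ∎

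## C Proof of Lemma 4

Let $\psi(z)=e^z-1-z\ge0$, and recall that $\psi(z)\le z^2$ for $|z|\le1$. Write $\mathbb E_w$ for the mean over a fresh $A\sim w$. Since $\mathbb E_w\phi=0$,
$$\ln\mathbb E_we^{\eta\phi}\le\mathbb E_w\psi(\eta\phi).$$
The claim is trivial when $\delta_y=0$. In Case 1 with $\delta_y>0$, the right side is at most $\eta^2\le\eta\delta_y/2$. It remains to treat Case 2 with $y\notin B$.

**A moment bound.** If $|z|\le1$, $\mathbb ES=0$ and $\mathbb Ee^S\le e^\nu$, then
$$\mathbb E\psi(z+S)=\psi(z)+e^z(\mathbb Ee^S-1)\le z^2+3(e^\nu-1).\tag{5}$$
For $\nu\le1$ this is at most $z^2+6\nu$. We use two choices of $\nu$.

- If $S$ is a sum of independent centered variables bounded by $1$, we may take $\nu=\mathrm{Var}(S)$.
- If $S$ is the centered sum of $K'$ draws without replacement from $n'$ numbers $z_s\in[-\frac12,\frac12]$, we may take $\nu=\frac{K'}{n'}\sum_sz_s^2$.

The second choice follows from the first and Theorem 4 of Hoeffding [1963]. That theorem states that the mean of a continuous convex function of a sample sum is no larger without replacement than with replacement.

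Fix $C$ and put $\theta=2\eta$, so that $\theta\kappa=2\cdot10^{-4}$. Let $\gamma_y=a_y$ if $y\in C$, and $\gamma_y=1$ if $y\in O$. We use throughout that
$$\kappa\ge\max\{\ell,k/m\},\quad \frac1{a_r}\le16\ell,\quad\sum_rv_r^2\le2\ell,\quad\mathbb E_wv_r^2=p_r(1-p_r).$$
Since $\sum_rv_r=0$, we also have $|\bar v|\le|B|/g\le\ell/g\le1$.

**Heads.** Each summand of $\theta(\phi_1-\bar v)$ is centered and bounded by $17\theta\ell\le1$. The variance of $\phi_1$ is at most
$$4\sum_{r\in C\setminus B}\frac{v_r^2}{a_r}+4\mu\bar v^2\ \le\ V_1:=4\sum_{r\in C\setminus B}\frac{v_r^2}{a_r}+2\ell .$$
Here $V_1\le130\ell^2$, so $\theta^2V_1\le1$. Also $\mathbb E_wV_1\le10\ell$.

If $y\in O$, we drop the indicator of $y\in G$ and apply (5) with $z=\theta\bar v$. After averaging over $A$, the bound is $61\theta^2\ell$.

If $y\in C$, we condition on $Z_y=1$ and apply (5) with $z=\theta v_y/a_y$. The bound is
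$$a_y\theta^2\,\mathbb E_w\Big[\frac{v_y^2}{a_y^2}+6V_1\Big]\le\theta^2(2+60\ell a_y)\le92\theta^2\ell a_y .$$
In both cases,
$$\mathbb E\big[\mathbb I\{y\in G\}\,\mathbb E_w\psi(\theta\phi_1)\mid C,\text{heads}\big]\le92\,\theta^2\kappa\gamma_y.\tag{6}$$

**Tails.** Condition on $Z$ and on $y\in G$. If $y\in C$, the conditional mean $\zeta$ of $\phi_2$ is zero. If $y\in O$, then $X\setminus\{y\}$ is a uniform subset of $O\setminus\{y\}$, and
$$\zeta=\beta\Big(1-\frac{|X|}n\Big)\Big(v_y-\frac1{n-1}\sum_{s\in O\setminus\{y\}}v_s\Big),\qquad|\zeta|\le2\beta\Big(1-\frac{|X|}n\Big).$$
By (3) and (4), $|\theta\zeta|\le1$ and $|\theta\beta v_s|\le1/2$. So (5) applies with $z=\theta\zeta$. Put $V_2=\sum_{s\in O}v_s^2\le2\ell$.

*Free variant.* Only a label $y\in O$ can lie in $G$, and it does so with probability $m/n$. The sample $X\setminus\{y\}$ has size $m-1$, so we may take $\nu=8\theta^2n\ell/m\le1$. The contribution is at most
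$$\frac mn\,\theta^2\Big(\frac{16n^2}{m^2}+\frac{48n\ell}m\Big)\le48\theta^2\kappa .$$

*Tied variant.* We express $\phi_2$ through the complementary sample $O\setminus X$. It consists of $K$ draws from at least $n-1$ labels. So we may take $\nu=\xi K$, where $\xi=2\theta^2\beta^2V_2/n$. By (3),
$$\xi\mu\le4\theta^2\beta V_2\le88\theta^2\kappa^2\le\tfrac18,\qquad\xi\le6\xi\mu\le1 .$$
The variable $K$ is a sum of independent indicators. So, with or without conditioning on $Z_y=1$,
$$\mathbb Ee^{\xi K}\le e^{\xi+2\xi\mu}\le e^{8\xi\mu}\le1+16\xi\mu .$$
Using $\mathbb E_wV_2\le p(O)$ and (3), the term $3(e^\nu-1)$ of (5) averages to at most $192\theta^2\beta\,p(O)\le1152\theta^2\kappa$.

For $y\in O$ we have $|\zeta|\le4K/\mu$, and $\mathbb E(4K/\mu)^2\le16(1+1/\mu)\le112$. In this case we bound $\mathbb P(y\in G\mid Z)$ by $1$ before averaging over $Z$. For $y\in C$ we keep the factor $\mathbb P(Z_y=1)=a_y$.

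In both variants, therefore,
$$\mathbb E\big[\mathbb I\{y\in G\}\,\mathbb E_w\psi(\theta\phi_2)\mid C,\text{tails}\big]\le1264\,\theta^2\kappa\gamma_y.\tag{7}$$

The mean of the bounds (6) and (7) is $2712\eta^2\kappa\gamma_y$. Over the choice of $C$, we have $\mathbb E\gamma_y\le(\frac12+\frac87)\delta_y$. The total is at most $5000\eta^2\kappa\delta_y=\eta\delta_y/2$. ∎

## D Proof of Theorem 5

We follow one expert through the run. Let $h^1$ be empty and put $A^t=\mathcal A(h^t,\mathbf x^t)$. If $t\notin I$, $y^t\in G^t$ and $y^t\notin A^t$, let $h^{t+1}=h^t\circ(\mathbf x^t,y^t)$. Otherwise let $h^{t+1}=h^t$. When $\mathcal A$ is run on $h^{T+1}$, it errs on every example. Hence the expert is extended at most $L$ times.

Let $\Phi^t$ be the logarithm of the weight of $h^t$ at the start of round $t$. Then $\Phi^1=0$ and $\Phi^{T+1}\le0$. Condition on the past. Write $\delta^t$ for the current value of $\delta_{y^t}$, and $q^t$ for the probability of an extension in round $t$.

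By Lemmas 3 and 4, step 3 changes the log weight by at least
$$\frac{\eta\delta^t}2-\eta\,\mathbb I\{y^t\notin A^t,\ \delta^t>0\}$$
in expectation. The subtracted term is at most $\eta$ if $t\in I$. It is at most $q^t$ if $t\notin I$, because $\delta^t>0$ implies $\mathbb P(y^t\in G^t)\ge\eta$.

Step 4 is executed with probability at most $2\delta^t$. It costs at most $-\ln(1-\alpha)\le2\alpha$ without an extension, and at most $\ln(k/\alpha)$ with one. Since $4\alpha=\eta/4$,
$$\mathbb E[\Phi^{t+1}-\Phi^t\mid\text{past}]\ge\frac{\eta\delta^t}4-\eta\,\mathbb I\{t\in I\}-q^t\ln\frac{ek}\alpha .$$
Summing over $t$ gives
$$\frac\eta4\,\mathbb E\sum_t\delta^t\le\eta|I|+L\ln\frac{ek}\alpha .$$
Finally, $\mathbb E[\hat M]\le2\,\mathbb E\sum_t\delta^t$ by Lemma 3, and $\kappa\le k$. ∎

## E Proof of Lemma 7

For an $m$-set $Y$, put $S=\sum_is_i$. If $Y$ contains the mask, then $S\le(m-b)/q\le2j/3$, so $c(Y)=\rho(j-S)/j\ge\rho/3$. Otherwise $c(Y)\ge(1-\rho)/b$, which exceeds $\rho/3$ for small $\rho$.

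Every $Y$ has $\bar f\ge\rho S/j$ and $1-\bar f\ge\rho(j-S)/j$. Hence
$$\bar f(1-\bar f)\ge\frac\rho{2j}\min\{S,j-S\}\ge\frac\rho{2j}\sum_is_i(1-s_i).$$
So $\chi(Y)\le2\rho/j$, which settles the free model.

For a tied move that contains the mask, $\bar f\ge1/2$ and $1-\bar f\ge\rho/3$. Therefore
$$\chi(Y)\le\frac{6\rho(m-b)}{j^2q}\le\iota\,c(Y).$$
For any other tied move, $\chi(Y)\le2\rho\le\iota(1-\rho)/b\le\iota\,c(Y)$ once $\rho$ is small. ∎

## F Proof of Lemma 8

Fix the learner's coins and the labels of the earlier instances. Consider the $i$-th presentation of the current instance. Follow the run in which all its earlier presentations received the answer $0$. Let $U$ be the union of those $i-1$ queries and the $i$-th prediction.

Then $|U|\le im\le k/2$. Any label outside $U$ produces this run and a mistake. So each instance costs at least $\frac12\lfloor k/(2m)\rfloor\ge k/(8m)$ expected mistakes. ∎

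## G Proof of Theorem 9

The upper bounds are Theorem 5 with $\ell=m$ and $I=\emptyset$. The class of all labellings of $d$ instances has $L\le d$, so Lemma 8 gives $\pi_{\rm free}\ge k/(8m)$.

We show below that if $b+j=m$, $q$ is a prime power and (1) holds, then
$$\pi\ge\frac{\ln q}{32\iota}.\tag{8}$$
The remaining claims follow from two choices of parameters.

- **Tied queries.** Take $j=1$, $b=m-1$, and $q$ the largest power of two with $q\le k-m+1$. Then $q\ge\max\{2,k/4\}$ and $\iota=18/q$.
- **Free queries.** Take $j=m-1$, $b=1$, and $q$ the largest power of two with $q\le k/m$. Then $q\ge\max\{2,k/(2m)\}$ and $\iota=6/(m-1)$.

**The class.** Let $F$ be the field with $q^j$ elements, identified with $\mathbb F_q^j$ as a vector space. The instances are the vectors $\mathbf x\in F^d$. A parameter $a\in F^d$ assigns to $\mathbf x$ the hidden vector $u=\langle a,\mathbf x\rangle$. It *allows* the mask and the $j$ labels $(i,u_i)$. Let $\mathcal P$ consist of the sequences whose labels are all allowed by a single parameter.

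Under full information, the consistent parameters form an affine space over $\mathbb F_q$. A learner can predict the $m$ labels allowed by any consistent parameter, and then each mistake lowers the dimension. Thus $L(\mathcal P)\le jd$.

**The sequence.** Let $N=|F|^d$ and $\Lambda=\ln N/(8\iota)$. Take a large multiple $T$ of $N$, so that $\rho=3\Lambda/T$ is small enough for Lemma 7. The instances cycle through $F^d$. Draw $a$ uniformly, and draw the labels independently from the masked source with $\epsilon=0$ and hidden vectors $u^t_a=\langle a,\mathbf x^t\rangle$.

This sequence does not depend on the learner, so we may fix the learner's coins. Let $\tau$ be the first round with $\sum_{t\le\tau}c(\hat Y^t)\ge\Lambda$. By Lemma 7,
$$\tau\le T,\qquad\sum_{t<\tau}\chi(\tilde Y^t)\le\iota\Lambda.\tag{9}$$

**Few parameters are exceptional.** This step is a Johnson-type bound from list decoding. Two distinct parameters have the same hidden vector in exactly $T/|F|$ rounds. Hence the vectors $\big(\mathbb I\{u=u_a^t\}-1/|F|\big)_{t,u}$, one for each $a$, are orthogonal. Each has squared norm at most $T$. By Bessel's inequality, any functions $\Psi^t:F\to[-1,1]$ with uniform means $\bar\Psi^t$ satisfy
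$$\sum_a\Big(\frac1T\sum_t\big(\Psi^t(u_a^t)-\bar\Psi^t\big)\Big)^2\le|F|.\tag{10}$$

Define
$$\chi(Y,u)=\frac{(f(Y,u)-\bar f(Y))^2}{\bar f(Y)(1-\bar f(Y))}.$$
By (2), its mean over $u$ is $\chi(Y)$. Hence $0\le\chi(Y,u)\le2\rho|F|$. Call $a$ *exceptional* for a transcript if
$$\sum_{t\le\tau}\big(1-f(\hat Y^t,u_a^t)\big)<\frac\Lambda2\qquad\text{or}\qquad\sum_{t<\tau}\chi(\tilde Y^t,u_a^t)>2\iota\Lambda .$$
Apply (10) to $(f(\hat Y^t,\cdot)-\bar f(\hat Y^t))/\rho$ and to $\chi(\tilde Y^t,\cdot)/(2\rho|F|)$, setting each to zero outside its range of summation. By the definition of $\tau$ and by (9), the two conditions force deviations above $1/6$ and $\iota/(6|F|)$ respectively. So every transcript has at most
$$N_0=36|F|+36|F|^3/\iota^2$$
exceptional parameters. This number does not depend on $d$ or $T$.

**The true parameter is exceptional at most half the time.** Let $P_a$ be the law of the transcript under $a$. Let $P_0$ be its law when each answer is drawn with mean $\bar f(\tilde Y^t)$.

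Fix $a$. Stop just before the answer in the first round $t$ for which $t=\tau$ or $\sum_{t'\le t}\chi(\tilde Y^{t'},u_a^{t'})>2\iota\Lambda$. The stopped transcript determines whether $a$ is exceptional. The Bernoulli divergence satisfies
$$\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}.\tag{11}$$
By the chain rule, the stopped laws therefore have $\mathrm{KL}(P_a\|P_0)\le2\iota\Lambda$.

Let $z$ and $z_0$ be the probabilities that $a$ is exceptional under $P_a$ and under $P_0$, each averaged over $a$. Then $z_0\le N_0/N$. Data processing and convexity give
$$z\ln(N/N_0)-\ln2\le\mathrm{kl}(z,z_0)\le2\iota\Lambda=\tfrac14\ln N .$$
For large $d$ this forces $z\le1/2$. Consequently
$$\mathbb E[\hat M]=\mathbb E\sum_{t\le T}\big(1-f(\hat Y^t,u_a^t)\big)\ge\frac\Lambda4=\frac{jd\ln q}{32\iota}.$$
After averaging over the coins, some fixed sequence in $\mathcal P$ attains this bound. This proves (8). ∎

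## H Proof of Theorem 10

First apply Lemma 8 to the instances $\mathbf e_1,\dots,\mathbf e_{\lfloor D/8\rfloor}$. Let $W^*$ give score $2$ to the true label and $0$ to all others. Then $2\|W^*\|_F^2\le D$, $R_T=0$ and $\mathbb E[\hat M]=\Omega(Dk/m)$. This gives the first term of $\Gamma_{\rm free}$. It also proves the whole theorem when $\min\{D,m\}<16$.

Now assume $\min\{D,m\}\ge16$. We use Assouad's method, as in lower bounds for estimating a distribution from one-bit messages [Acharya et al., 2022]. Put
$$b=1,\quad j=\Big\lfloor\frac{\min\{D,m\}}{16}\Big\rfloor,\quad q=\Big\lfloor\frac{k-1}j\Big\rfloor,\quad\epsilon=\frac1{24\lambda},\quad\Lambda=\frac{\epsilon j}{3456\,\iota}.$$
Then $jq\ge k-j\ge3k/4$, so (1) holds. Take $T_0$ large enough that Lemma 7 applies with $\rho=3\Lambda/T_0$.

**The sequence.** There are $\lfloor D/(16j)\rfloor\ge D/(32j)$ blocks of $T_0$ rounds. Each block repeats its own basis vector. Its labels come from the masked source with a fresh uniform $u$, which is fixed throughout the block.

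On that basis vector, $W^*$ gives score $2$ to the mask and to the labels $(i,u_i)$, and score $0$ to the rest. Each block adds $8(j+1)\le16j$ to $2\|W^*\|_F^2$, so the norm constraint holds.

The mean of the top $m$ scores is at most $1/4$. Hence the hinge loss is $0$ on labels of score $2$, and at most $2$ on the others. The expected hinge loss of a block is at most $2\epsilon\rho T_0=\Lambda/(4\lambda)$.

**Mistakes in one block.** Fix the learner's coins and the earlier blocks. Define $\tau$ within the block as in Section G, so that (9) holds with $T_0$ in place of $T$. Put
$$\Delta_i=\frac1{T_0}\sum_{t\le\tau}\big(\mathbb I\{(i,u_i)\in\hat Y^t\}-s_i(\hat Y^t)\big)\in[-1,1].$$
By (2), the expected number of mistakes in the block is at least
$$\Lambda-3\Lambda(1-\epsilon)\cdot\frac1j\sum_i\mathbb E\Delta_i.\tag{12}$$
Let $\mathcal E_i$ be the event that $\sum_{t<\tau}\chi_i(\tilde Y^t)\le\epsilon/288$. By (9), at most $288\iota\Lambda/\epsilon=j/12$ of these events fail on any transcript.

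Fix $i$ and all coordinates of $u$ except $u_i$. Let $P_r$ be the law of the transcript when $u_i=r$, and let $f_r(Y)$ be the corresponding probability of the answer $1$. Let $P_*$ be the law when each answer has mean $f_*=\frac1q\sum_rf_r$.

Stop just before the answer in the first round $t$ for which $t=\tau$ or $\sum_{t'\le t}\chi_i(\tilde Y^{t'})>\epsilon/288$. When $u_i=r$, the variable $\Delta_i\mathbb I\{\mathcal E_i\}$ is a function $H_r\in[-1,1]$ of the stopped transcript. Moreover $\sum_rH_r=0$ on every transcript.

Each $f_r$ is a mixture that puts weight $\epsilon$ on $\bar f$. By concavity, $f_r(1-f_r)\ge\epsilon\bar f(1-\bar f)$. Together with (2) and (11), this gives
$$\frac1q\sum_r\mathrm{kl}\big(f_*(Y),f_r(Y)\big)\le\frac{\chi_i(Y)}\epsilon .$$
By the chain rule, the stopped laws satisfy $\frac1q\sum_r\mathrm{KL}(P_*\|P_r)\le1/288$. The inequalities of Pinsker and Jensen now give
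$$\frac1q\sum_r\mathbb E_{P_r}H_r\le\frac1q\sum_r\mathbb E_{P_*}H_r+\sqrt{\frac2{288}}=\frac1{12}.$$
Including the failed events, $\frac1j\sum_i\mathbb E\Delta_i\le1/6$. So (12) is at least $\Lambda/2$.

Summing over the blocks,
$$\mathbb E[\hat M-\lambda R_T]\ge\frac D{32j}\cdot\frac\Lambda4=\Omega\Big(\frac D{\lambda\iota}\Big).$$
Here $1/\iota=\Omega(\min\{D,m\})$ for free queries, and $1/\iota=\Omega(k\min\{D,m\}/m)$ for tied queries. Some fixed sequence and comparator attain this mean. ∎

## I Proof of Theorem 11

**Upper bound.** We adapt the weighted vote of Long [2020]. The experts are histories of an optimal full information learner, and the empty history starts with weight $1$. We predict and query the $m$-set with the largest total weight. After a mistake, each expert $h$ that advised this set is replaced by its $k$ extensions $h\circ(\mathbf x^t,r)$. Each extension receives $1/(k\ln k)$ times the weight of $h$.

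Each mistake multiplies the total weight by at most $1-(1-1/\ln k)/Q$. One expert always carries only true labels. The full information learner errs on every example of that expert, so its length is at most $L(\mathcal P)$. Its weight is thus at least $(k\ln k)^{-L(\mathcal P)}$, and the bound follows. A tied learner is also a free learner, so $\pi^{\rm det}_{\rm free}\le\pi^{\rm det}_{\rm tied}$.

**The class for the lower bound.** Fix $k$ and $m$, and let $T\to\infty$. Put $N=\lceil T^2(1-1/Q)^{-T}\rceil$. Draw $N$ maps $H$ from $[T]$ to $m$-sets, with all values independent and uniform. Let $\mathcal P$ consist of the sequences for which a single map has $y\in H(x)$ on every example.

**Full information.** Fix $\varepsilon>0$ and let $L_0=\lceil(1+\varepsilon)\ln N/\ln(k/m)\rceil$. A random map is consistent with $L_0$ given distinct examples with probability at most $(m/k)^{L_0}\le N^{-1-\varepsilon}$. So the probability that some $L_0$ distinct examples are consistent with $\lceil\sqrt T\rceil$ of the maps is at most $(Tk)^{L_0}N^{-\varepsilon\sqrt T}$. This tends to $0$, because $\ln N$ and $L_0$ both grow linearly in $T$.

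Consider a learner that follows any consistent map. Its mistakes occur on distinct examples, and each one eliminates a map. Hence, with probability tending to $1$,
$$L(\mathcal P)\le L_0+\lceil\sqrt T\rceil\le\frac{(1+\varepsilon+o(1))\,T}{(Q-1)\ln(k/m)}.\tag{13}$$

**Diluted feedback.** Present the instances $1,\dots,T$. Answer $1$ if $\hat Y\cup\tilde Y=[k]$, and $0$ otherwise. We claim that in each round:

- exactly one $m$-set contains no label consistent with the answer;
- at least a quarter of all $m$-sets contain a consistent label outside $\hat Y$.

If the answer is $1$, then $\tilde Y$ is the complement of $\hat Y$. Every set other than $\hat Y$ then contains a consistent label outside $\hat Y$.

If the answer is $0$, only $\tilde Y$ is excluded. A random $m$-set lies inside $\hat Y\cup\tilde Y$ with probability at most $\min\{2m/k,\,1-m/k\}\le3/4$. This proves the claim.

Fix a sequence of $T$ moves. For large $T$, a random map is consistent with all the answers and permits at least $T/8$ mistakes with probability at least $\frac12(1-1/Q)^T$. The probability that none of the $N$ maps does so is at most $e^{-T^2/2}$. There are at most $Q^{2T}$ sequences of moves. So some class satisfies (13) and contains such a map for every sequence of moves.

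The answer rule determines all the moves of a deterministic learner. Choose labels from the corresponding map, consistent with the answers and outside $\hat Y^t$ whenever possible. This fixed sequence forces at least $T/8$ mistakes. For a tied learner every answer is $0$, so it forces $T$ mistakes. Dividing by (13), and letting $T\to\infty$ and then $\varepsilon\to0$, gives both lower bounds. ∎
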